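# Data Processing for the Gaussian Information Bound of Random Neural Networks: a Cubic Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Tanner and Ughi measure the flow of information through a randomly initialised network by a Gaussian log-determinant lower bound on the mutual information. Unlike mutual information, this bound can be increased by processing a hidden layer. We determine by how much, when the processing is chosen without knowing the weights. The network has width $n$, fixed depth, no bias, Gaussian input and weights, Gaussian noise of fixed positive variance in every layer, and an odd, bounded, Lipschitz activation. We prove that any such processing with $N$ square-integrable outputs, however irregular, raises the bound by at most $C(1+N/n^2)$ nats. From the second layer on, for large $n$, and under a non-degeneracy condition that tanh satisfies, the largest possible increase is of order $\min(N/n^2,n)$ for all $N\ge n^2$. In that case the bound per neuron asymptotically obeys the data processing inequality exactly when $N=o(n^3)$.

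**Keywords** Neural Network Initialisation, Mutual Information, Data Processing Inequality, Gaussian Equivalence

## 1 Introduction

A feed-forward network at initialisation becomes a random communication channel once noise is added to its layers. Following [1, 2], we consider the bias-free recursion

$$h_1=W_1x+\sigma\xi_1,\qquad h_{k+1}=W_{k+1}\phi(h_k)+\sigma\xi_{k+1}.\tag{1}$$

Here $x\sim\mathcal N(0,\sigma_x^2I_n)$, $\xi_k\sim\mathcal N(0,I_n)$, the $n\times n$ matrices $W_k$ have $\mathcal N(0,\sigma_w^2/n)$ entries, and all these variables are independent.

With the weights fixed, let $S_y$ be the error covariance of the best affine predictor of $x$ from a random vector $y$. The mutual information, conditional on the weights, satisfies

$$I(x;y)\ \ge\ I^{\mathcal G}(x;y):=\mathbb E_W\left[\frac12\log\frac{\det(\sigma_x^2I)}{\det S_y}\right].\tag{2}$$

If $y$ has invertible covariance $\Lambda_y$ and cross-covariance $\Sigma_{xy}$ with $x$, the ratio equals $\det\Lambda_y/\det(\Lambda_y-\sigma_x^{-2}\Sigma_{xy}^\top\Sigma_{xy})$. For $y=h_\ell$ this is the bound introduced in [1]. The work in [2] studied it by random matrix theory and used its decay with depth to compare initialisations.

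That use treats $I^{\mathcal G}$ as a measure of information: what one layer has lost, later layers should be unable to restore. However, (2) has no general data processing inequality. Nonlinear transformations can raise Gaussian bounds, and they are optimised for this purpose in [3]. The later layers of an untrained network have one special property, which is that they do not depend on the earlier weights.

We therefore call a Borel map $g:\mathbb R^n\to\mathbb R^N$ *blind* if it does not depend on the weights and $g(h_\ell)$ is square-integrable for almost every value of them. The question of this paper is the size of

$$\Gamma_\ell(N)=\sup_{g\text{ blind}}I^{\mathcal G}(x;g(h_\ell))-I^{\mathcal G}(x;h_\ell).\tag{3}$$

Two lines of work are closest to this question. The first is Gaussian equivalence, developed for one layer in [4, 5] and for deep networks in [6, 7, 8]. It shows that a fixed number of random layers of proportional width behave, for spectra and regression errors, like a linear map plus noise. It concerns those particular maps and does not bound the supremum in (3).

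The second is the theory of lower bounds for linear methods. Random features can only fit low-degree polynomials [9], and dimension counting gives lower bounds for arbitrary features [10, 11]. These arguments keep the law of the features' argument fixed and vary the target. In (3) the same weights determine both the target and the law of $h_\ell$. A combination of features can thus be of unit size for one network and enormous for almost all others, and this is the main obstacle.

Here we overcome it by varying the weights of one neuron at a time. This determines the order of $\Gamma_\ell(N)$ for $N\ge n^2$, under the assumptions below.

### 1.1 Outline and main contributions

Section 2 gives an exact identity that expresses the gap between the optimal decoder and a linear decoder through terms attached to single neurons. Section 3.1 states the upper bound $\Gamma_\ell(N)\le C(1+N/n^2)$; see Theorem 3.1. Section 3.2 states that, for non-degenerate activations, cubic monomials attain the order $N/n^2$ up to $N=n^3$; see Theorem 3.2. Section 3.3 applies both results to deeper layers. The proofs are in Appendices A to C.

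**Assumptions.** Throughout, $\phi$ is odd, bounded and Lipschitz, and $\ell\ge2$ and $\sigma,\sigma_w,\sigma_x>0$ are fixed. The positive constants $c,C,n_0$ depend only on these data.

**Notation.** We write $h=h_\ell$. The symbol $\mathsf E$ denotes expectation over the standard Gaussian vector $\omega=(x/\sigma_x,\xi_1,\dots,\xi_\ell)$ with the weights fixed. The Euclidean norm is $|\cdot|$, and $\|y\|^2=\mathsf E|y|^2$. The event

$$\mathcal E=\{\|W_k\|_{op}\le3\sigma_w\text{ for all }k\le\ell\}$$

has probability at least $1-\ell e^{-n/2}$.

## 2 The Gaussian-Equivalent Decoder

For a standard normal $Z$, set $q_1=\sigma_w^2\sigma_x^2+\sigma^2$ and

$$q_{k+1}=\sigma_w^2\,\mathbb E\phi(\sqrt{q_k}Z)^2+\sigma^2,\qquad \kappa_k=\mathbb E\phi'(\sqrt{q_k}Z),\qquad \nu_k=\mathbb E\phi(\sqrt{q_k}Z)^2-\kappa_k^2q_k\ge0 .$$

As in [7, 8], the Gaussian-equivalent network replaces $\phi(h_k)$ by $\kappa_kh_k$ plus independent $\mathcal N(0,\nu_kI)$ noise. Its Jacobian is $J=\kappa_1\cdots\kappa_{\ell-1}W_\ell\cdots W_1$, and its covariances are

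$$\bar\Lambda_1=\sigma_x^2W_1W_1^\top+\sigma^2I,\qquad \bar\Lambda_{k+1}=W_{k+1}(\kappa_k^2\bar\Lambda_k+\nu_kI)W_{k+1}^\top+\sigma^2I .$$

Its optimal decoder is the linear map $\bar A=\sigma_x^2J^\top\bar\Lambda_\ell^{-1}$, so no processing raises (2) in that network.

For the true network, put $p_k=\xi_k/\sigma$ and define, for $1\le k<\ell$, the *defects*

$$\chi_k=\phi(h_k)-\kappa_kh_k-\nu_kW_{k+1}^\top p_{k+1},\qquad \chi_k'=(\phi'(h_k)-\kappa_k)\circ W_{k+1}^\top p_{k+1},\tag{4}$$

where $\circ$ is the entrywise product. Write $y\simeq y'$ if

$$\mathsf E[y-y'\mid h]=\sum_{k<\ell}\mathsf E[V_k\chi_k+V_k'\chi_k'\mid h]$$

for matrices $V_k,V_k'$ that depend only on the weights and have operator norm at most $C$ on $\mathcal E$.

**Proposition 1.** *The network (1) satisfies*

$$x\ \simeq\ \sigma_x^2\kappa_1W_1^\top W_2^\top p_2\ \simeq\ \sigma_x^2J^\top p_\ell\ \simeq\ \bar Ah .$$

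*Proof.* The gradient of the joint density of $(x,h_1,\dots,h_\ell)$ in any of the variables $x,h_1,\dots,h_{\ell-1}$ integrates to zero over that variable. Hence

$$\mathsf E[x-\sigma_x^2W_1^\top p_1\mid h]=0,\qquad \mathsf E[p_k-\phi'(h_k)\circ W_{k+1}^\top p_{k+1}\mid h]=0 .$$

Thus $x\simeq\sigma_x^2W_1^\top p_1$ and $p_k\simeq\kappa_kW_{k+1}^\top p_{k+1}$, which gives the first two relations.

Next, $h_1=W_1x+\sigma^2p_1\simeq\bar\Lambda_1p_1$. If $h_k\simeq\bar\Lambda_kp_k$, then

$$h_{k+1}=W_{k+1}(\kappa_kh_k+\nu_kW_{k+1}^\top p_{k+1}+\chi_k)+\sigma^2p_{k+1}\simeq\bar\Lambda_{k+1}p_{k+1}.$$

Since $\bar\Lambda_\ell\succeq\sigma^2I$, it follows that $p_\ell\simeq\bar\Lambda_\ell^{-1}h$. □

Features of $h$ can therefore improve on the linear decoder only by predicting the defects.

## 3 Data Processing with Blind Features

We first reduce (3) to a mean square. Let $\Lambda=\mathsf Ehh^\top$, $\Sigma=\mathsf Exh^\top$ and $A=\Sigma\Lambda^{-1}$, and let $r=x-Ah$ be the residual of linear regression. For $y=(h,g(h))$, let $P$ be the orthogonal projection onto the span of $1$ and the coordinates of $y$. It acts on vectors coordinatewise.

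We have $S_h-S_y=\operatorname{Cov}(Pr)$. Since $x\to h_1\to y$ is a Markov chain,

$$(\sigma_x^{-2}I+\sigma^{-2}W_1^\top W_1)^{-1}=\operatorname{Cov}(x\mid h_1)\preceq S_y\preceq S_h\preceq\sigma_x^2I .\tag{5}$$

Concavity of $\log\det$ then gives

$$\sigma_x^{-2}\|Pr\|^2\ \le\ \log\frac{\det S_h}{\det S_y}\ \le\ \big(\sigma_x^{-2}+\sigma^{-2}\|W_1\|_{op}^2\big)\|Pr\|^2 .\tag{6}$$

### 3.1 Upper bound for arbitrary features

**Theorem 3.1.** *Under the assumptions of Section 1.1, every blind map $g:\mathbb R^n\to\mathbb R^N$ satisfies*

$$I^{\mathcal G}(x;g(h_\ell))\ \le\ I^{\mathcal G}(x;h_\ell)+C\left(1+\frac{\min(N,n^3)}{n^2}\right).$$

*The expected reduction in squared reconstruction error, $\mathbb E_W\|Pr\|^2$, is also at most $C(1+\min(N,n^3)/n^2)$.*

Appendix A contains the proof, and Appendix B proves its lemmas. The constant does not depend on the size or smoothness of $g$. The linear readout applied to $g(h_\ell)$ may depend on the weights in any way.

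### 3.2 Lower bound from cubic features

**Theorem 3.2.** *Assume in addition that*

$$\kappa_1\cdots\kappa_{\ell-1}\ne0\qquad\text{and}\qquad\theta:=\mathbb E\big[\phi(\sqrt{q_1}Z)(Z^3-3Z)\big]\ne0 .\tag{7}$$

*For $n\ge n_0$ and $N\ge2n$ there is a blind map $g$, consisting of the $n$ coordinates and at most $N-n$ cubic monomials, with*

$$I^{\mathcal G}(x;g(h_\ell))\ \ge\ I^{\mathcal G}(x;h_\ell)+c\,\frac{\min(N,n^3)}{n^2}.$$

*Consequently $c\min(N/n^2,n)\le\Gamma_\ell(N)\le C\min(N/n^2,n)$ whenever $n\ge n_0$ and $N\ge n^2$.*

The proof is in Appendix C. Condition (7) holds for tanh at all parameter values. Indeed $\phi'>0$, and $\theta=\sqrt{q_1}\operatorname{Cov}(\phi'(\sqrt{q_1}Z),Z^2)<0$ because $\phi'(z)$ decreases strictly in $|z|$.

### 3.3 Application to deeper layers

**Corollary 3.3.**

*(a) Let $y\in\mathbb R^N$ be a square-integrable output of any further network applied to $h_\ell$, whose weights and noise are independent of the first $\ell$ layers. Then*

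$$I^{\mathcal G}(x;y)\le I^{\mathcal G}(x;h_\ell)+C(1+N/n^2).$$

*In particular $I^{\mathcal G}(x;h_{\ell'})\le I^{\mathcal G}(x;h_\ell)+C$ for every $\ell'\ge\ell$, however large compared with $n$. Stacking any $M$ later layers of (1) gains at most $C(1+M/n)$.*

*(b) Under (7) and for $n\ge n_0$, some map with $n$ outputs that depends on the weights raises the bound by at least $cn$. In particular $I(x;h_\ell)\ge I^{\mathcal G}(x;h_\ell)+cn$.*

*Proof.* (a) Fix the later weights and let $g(h)$ be the average of $y$ over the later noise. Then $y-g(h)$ is orthogonal to all functions of $(x,h)$, so $S_y\succeq S_{g(h)}$. Apply Theorem 3.1 and average over the later weights.

(b) Take the features of Theorem 3.2 with $N=n^3$, and output the best affine predictor of $x$ from them. □

## 4 Final Considerations

The results support the use of (2) in [1, 2] as a quantity that decays along an untrained network. Up to a number of nats independent of the width, its value at a fixed layer bounds its value at every later layer. They also show what it omits. For tanh, a positive amount of information per neuron lies beyond the bound, and blind features recover a fixed fraction of it only when there are order $n^3$ of them.

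The constants depend on $\ell$ and on the noise level, and the proofs do not cover biases or $\sigma=0$. Only the order of $\Gamma_\ell(N)$ has been found, and for $N\ll n^2$ the upper bound is only $O(1)$.

Beyond the cubic scale, one may ask how close polynomially many blind features come to the mutual information itself, which is given by variational formulas in related multi-layer models [12, 13]. The analogy with [14] suggests that approximate message passing sets the limit. This is not proved here.

## References

[1] J. Tanner and G. Ughi. Mutual information of neural network initialisations: mean field approximations. *IEEE ISIT* (2021). arXiv:2102.04374.

[2] G. Ughi and J. Tanner. Mutual information of neural network initializations: a random matrix theory study. Preprint (2023).

[3] A. Painsky and N. Tishby. Gaussian lower bound for the information bottleneck limit. *JMLR* 18 (2018).

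[4] J. Pennington and P. Worah. Nonlinear random matrix theory for deep learning. *NeurIPS* (2017).

[5] L. Benigni and S. Péché. Eigenvalue distribution of some nonlinear models of random matrices. *Electron. J. Probab.* 26 (2021).

[6] Z. Fan and Z. Wang. Spectra of the conjugate kernel and neural tangent kernel for linear-width neural networks. arXiv:2005.11879.

[7] D. Schröder, H. Cui, D. Dmitriev and B. Loureiro. Deterministic equivalent and error universality of deep random features learning. arXiv:2302.00401.

[8] D. Bosch, A. Panahi and B. Hassibi. Precise asymptotic analysis of deep random feature models. arXiv:2302.06210.

[9] B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.* 49 (2021).

[10] P. Kamath, O. Montasser and N. Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. *COLT* (2020).

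[11] Z. Allen-Zhu and Y. Li. Backward feature correction: how deep learning performs deep (hierarchical) learning. arXiv:2001.04413.

[12] M. Gabrié, A. Manoel, C. Luneau, J. Barbier, N. Macris, F. Krzakala and L. Zdeborová. Entropy and mutual information in models of deep neural networks. arXiv:1805.09785.

[13] H.-B. Chen and J. Xia. Free energy of multi-layer generalized linear models. arXiv:2108.12615.

[14] A. Montanari and A. S. Wein. Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. Preprint (2022).

[15] M. Mézard, G. Parisi and M. A. Virasoro. *Spin Glass Theory and Beyond*. World Scientific (1987).

[16] R. A. Maronna. Robust M-estimators of multivariate location and scatter. *Ann. Statist.* 4 (1976).

[17] J. T. Kent and D. E. Tyler. Redescending M-estimates of multivariate location and scatter. *Ann. Statist.* 19 (1991).

[18] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.* 65 (2002).

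[19] I. Diakonikolas, D. M. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS* (2017).

[20] R. Adamczak and P. Wolff. Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. *Probab. Theory Related Fields* 162 (2015).

## A Proof of Theorem 3.1

By (5), $I^{\mathcal G}(x;g(h))\le Cn$, and clearly $\|Pr\|^2\le n\sigma_x^2$. We may therefore assume $n\ge n_0$ and $N\le n^3$.

We use the Gaussian Poincaré inequality $\|F-\mathsf EF\|_{L^p}\le C_p\|\,|\nabla F|\,\|_{L^p}$. On $\mathcal E$, every layer is an odd, $C$-Lipschitz function of $\omega$. It is thus a symmetric random vector with Poincaré constant at most $C$, and its unit linear forms have bounded moments of each order.

### A.1 Removal of one neuron

The argument is a form of the cavity method [15]. Fix $k<\ell$ and a neuron $i$ of layer $k$. Let $a$ be row $i$ of $W_k$ and let $b$ be column $i$ of $W_{k+1}$.

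Let $W^0$ denote the weights with $a$ and $b$ set to zero, $h^0$ the output of that network, and $\mathcal E^0$ the event $\mathcal E$ for $W^0$. Then $\mathcal E\subset\mathcal E^0\cap\{|a|,|b|\le3\sigma_w\}$. Put $u=\phi(h_{k-1})$, or $u=x$ if $k=1$, and

$$z=h_{k,i}=\langle a,u\rangle+\sigma\xi_{k,i},\qquad \hat b=b/|b|,\qquad \beta=|b|/\sigma,\qquad \eta=\langle\hat b,\xi_{k+1}\rangle .$$

The variables $W^0,a,\hat b,\beta$ are independent, and $h^0$ does not involve $\xi_{k,i}$.

Restoring the neuron amounts to shifting $\xi_{k+1}$ by $\beta\phi(z)\hat b$, and $z$ does not involve $\xi_{k+1}$. The formula for a shifted Gaussian density therefore gives, for every integrable $F$,

$$\mathsf E\,F(x,h,z,\eta)=\mathsf E\big[L(z,\eta)\,F(x,h^0,z,\eta-\beta\phi(z))\big],\qquad L(z,\eta)=e^{\beta\phi(z)\eta-\beta^2\phi(z)^2/2}.\tag{8}$$

We say that a function $\Psi$ has *rank at least $m$* for a Gaussian measure if $|\Psi(t)|\le Ce^{C|t|}$ and $\Psi$ is orthogonal to all polynomials of degree less than $m$. In this appendix the measure is $\gamma=\mathcal N(0,q_k)\otimes\mathcal N(0,1)$.

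The $i$-th coordinates of the two defects (4) are

$$\phi(z)-\kappa_kz-\nu_k\beta\eta\qquad\text{and}\qquad(\phi'(z)-\kappa_k)\beta\eta .$$

Let $\chi(z,\eta)$ be either of them. Set $\tilde\chi(z,\eta)=\chi(z,\eta-\beta\phi(z))$ and $\Psi=L\tilde\chi$. The function $\Psi$ is odd, and

$$\int\Psi z\,d\gamma=\int\chi z\,d\gamma=0,\qquad\int\Psi\eta\,d\gamma=\int\chi\,(\eta+\beta\phi(z))\,d\gamma=0 .$$

The last integral equals $-\nu_k\beta+\beta\nu_k$ for the first defect and $\beta\int(\phi'-\kappa_k)\,d\gamma$ for the second. Hence $\Psi$ has rank at least 3, with constants uniform in $\beta\le3\sigma_w/\sigma$. This is the origin of the exponent in $n^3$.

### A.2 Supporting lemmas

The first lemma controls arbitrary features by down-weighting a small part of the space. It is the existence theorem for an M-estimator of scatter [16, 17], used much as radial isotropy is used in [18].

**Lemma A.1.** *Let $v\in\mathbb R^d$ be a square-integrable random vector such that $\langle t,v\rangle\ne0$ almost surely for each $t\ne0$. Let $R\ge2d$. There are a positive definite matrix $M$ and a function $w=w(v)\in(0,1]$ such that $\hat v=wM^{-1/2}v$ satisfies*

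$$\mathsf E\hat v\hat v^\top=I,\qquad|\hat v|^2\le R,\qquad\mathsf E(1-w^2)=d/R .$$

The second lemma says that a function of high rank in random directions is nearly orthogonal to any fixed function. This principle, combined with moment matching, also underlies the statistical query bounds of [19].

**Lemma A.2.** *Let $\Phi$ have rank at least $m$ for $\gamma$. There is a function $\varepsilon_\Phi(W^0)\ge0$, with mean at most $C_mn^{-m/2}$, such that for every $W^0$ and every square-integrable vector-valued function $F$ of $h^0$,*

$$\mathbb E_{a,\hat b}\big|\mathsf E[\Phi(z,\eta)F]\big|^2\le\varepsilon_\Phi\,\|\mathsf EFF^\top\|_F .$$

The third is a standard iteration of the Poincaré inequality; compare [20].

**Lemma A.3.** *Let $y$ be a symmetric random vector with covariance $\Lambda_y$ and Poincaré constant $\mathsf c$. For a symmetric 3-tensor $T$, put $U_yT=\langle T,\,y^{\otimes3}-3\Lambda_y\otimes y\rangle$. Then $U_yT$ has second moment at most $36\,\mathsf c^3\|T\|_F^2$.*

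### A.3 Contribution of one neuron

**Proposition 2.** *Let $\mathcal V$ be a fixed space of real-analytic functions on $\mathbb R^n$ of at most linear growth, of dimension $d\le3n^3$. Let $P$ project onto $\{f(h):f\in\mathcal V\}$. Then every coordinate $\chi$ of every defect satisfies*

$$\mathbb E_W\big[1_{\mathcal E}\|P\chi\|^2\big]\le C\left(\frac1n+\frac d{n^3}\right).$$

*Proof.* Condition on $\beta\le3\sigma_w/\sigma$. Let $v$ be a basis of $\mathcal V$ evaluated at $h^0$. Since $h^0$ has a density and a nonzero analytic function vanishes only on a null set, Lemma A.1 applies. Take $R=n^2d$. The resulting $w$ and $\hat v$ are functions of $h^0$ determined by $W^0$.

**Step 1: reweighting.** By (8),

$$\|P\chi\|^2=\sup_{f\in\mathcal V}\mathsf E\big[2\chi f(h)-f(h)^2\big]=\sup_{f\in\mathcal V}\mathsf E\big[L\,(2\tilde\chi f(h^0)-f(h^0)^2)\big].$$

Split $1=(1-w^2)+w^2$. In the first part use $2\tilde\chi f-f^2\le\tilde\chi^2$. In the second write $wf(h^0)=\langle t,\hat v\rangle$. With $G=\mathsf E[L\hat v\hat v^\top]$, this gives

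$$\|P\chi\|^2\le\mathsf E[L\tilde\chi^2(1-w^2)]+\sup_{t\in\mathbb R^d}\big(2\langle t,\mathsf E[\Psi w\hat v]\rangle-t^\top Gt\big).\tag{9}$$

On $\mathcal E$, the first term is at most $\|L\tilde\chi^2\|\,(d/R)^{1/2}\le C/n$.

**Step 2: a lower bound on $G$.** Let $D=[-1,1]^2$. By the Riesz representation theorem there is a polynomial $\pi$ of degree below 18 such that $\int_D\pi f\,d\gamma=\int f\,d\gamma$ for all polynomials $f$ of degree below 18. The bounded function $\Xi=1-\pi1_D$ then has rank at least 18.

The function $L$ is positive everywhere and bounded below on $D$. So there is a constant $\delta>0$ with $L\ge\delta\pi1_D=\delta(1-\Xi)$. Hence

$$G\succeq\delta\big(I-\mathsf E[\Xi\,\hat v\hat v^\top]\big).$$

Apply Lemma A.2 to $F=\hat v\otimes\hat v$, for which $\|\mathsf EFF^\top\|_F\le\mathsf E|\hat v|^4\le Rd\le9n^8$. It gives

$$\mathbb E_W\|\mathsf E[\Xi\,\hat v\hat v^\top]\|_F^2\le Cn^{-9}n^8=C/n .$$

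Thus $G\succeq\delta I/2$ outside an event of probability $C/n$. That event contributes at most $C/n$, because $\|\chi\|\le C$ on $\mathcal E$.

Let $\Pi$ project onto the span of the coordinates of $w\hat v$. It has rank at most $d$ and does not depend on $(a,b)$. Since $\mathsf E[w^2\hat v\hat v^\top]\preceq I$, we have $|\mathsf E[\Psi w\hat v]|\le\|\Pi\Psi\|$. Now (9) yields

$$\mathbb E_W\big[1_{\mathcal E}\|P\chi\|^2\big]\le\frac Cn+\frac2\delta\,\mathbb E_W\big[1_{\mathcal E}\|\Pi\Psi\|^2\big].\tag{10}$$

**Step 3: the terms of degree five and higher.** Write $\Psi=\Psi_3+\Psi_5$, where $\Psi_3$ is the Hermite component of degree three under $\gamma$. As $\Psi$ is odd, $\Psi_5$ has rank at least 5. Lemma A.2, with $F$ an orthonormal basis of the range of $\Pi$, gives

$$\mathbb E_W\|\Pi\Psi_5\|^2\le Cn^{-5/2}\sqrt d\le C(n^{-2}+d/n^3).$$

**Step 4: the cubic terms.** By polarisation, $\Psi_3$ is a combination with bounded coefficients of four functions $s^3-3\operatorname{Var}_\gamma(s)\,s$. Here $s=\alpha_1z+\alpha_2\eta$ and $(\alpha_1,\alpha_2)\in\{(1,0),(0,1),(1,1),(1,-1)\}$.

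Averaging such a function over $\xi_{k,i}$ does not change its image under $\Pi$. The average is $\langle e,y\rangle^3-3\tau\langle e,y\rangle$, where

$$y=(u,\xi_{k+1}),\qquad e=(\alpha_1a,\alpha_2\hat b),\qquad\tau=\alpha_1^2(q_k-\sigma^2)+\alpha_2^2 .$$

Since $u$ and $\xi_{k+1}$ are independent, this average equals

$$U_y(e^{\otimes3})+3\alpha_1^2\big(a^\top\Lambda_ua+\sigma^2-q_k\big)\langle e,y\rangle .\tag{11}$$

On $\mathcal E^0$, the variance of $a^\top\Lambda_ua$ over $a$ is $2\sigma_w^4\|\Lambda_u\|_F^2/n^2\le C/n$. Its mean over $a$ is $\sigma_w^2\mathsf E|u|^2/n$. By Lemma B.2 below and Jensen's inequality, this mean differs from $q_k-\sigma^2$ by at most $C/n$ in mean square. The second term of (11) therefore contributes at most $C/n$ on $\mathcal E$.

For the first term, fix $W^0\in\mathcal E^0$. By Lemma A.3, the operator $\Pi U_y$ has norm at most $C$, and its rank is at most $d$. Hence

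$$\|\Pi U_yT\|^2=\sum_{j\le d}\langle T_j,T\rangle^2\le C\|T\|_F^2$$

for symmetric tensors $T_j$ with $\|T_j\|_F\le C$ that do not depend on $e$.

The vector $e$ is symmetric and has Poincaré constant at most $C/n$, because $a$ and $\hat b$ are independent and have constants $\sigma_w^2/n$ and $1/(n-1)$. In particular $\|\Lambda_e\|_F^2\le C/n$. Write $\langle T_j,e^{\otimes3}\rangle=U_eT_j+3\langle T_j,\Lambda_e\otimes e\rangle$ and apply Lemma A.3 again, now to $e$:

$$\mathbb E_{a,\hat b}\|\Pi U_y(e^{\otimes3})\|^2\le\frac{Cd}{n^3}+C\|\Lambda_e\|_F^2\,\mathbb E|e|^2\le\frac{Cd}{n^3}+\frac Cn .$$

Inserting Steps 3 and 4 into (10) and averaging over $\beta$ completes the proof. □

### A.4 Aggregation of the contributions

Suppose first that $g$ is bounded and real-analytic. Let $\mathcal V$ be spanned by $1$, the $n$ coordinate functions and the components of $g$, so that $d\le N+n+1$. There are $2(\ell-1)n$ defect coordinates, and $P\,\mathsf E[\,\cdot\mid h]=P$. Proposition 2 therefore gives

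$$y\simeq y'\quad\Longrightarrow\quad\mathbb E_W\big[1_{\mathcal E}\|P(y-y')\|^2\big]\le C(1+N/n^2).\tag{12}$$

The decomposition $P(x-\bar Ah)=Pr+(A-\bar A)h$ is orthogonal. By Proposition 1 and (12),

$$\mathbb E_W[1_{\mathcal E}\|Pr\|^2]\le C(1+N/n^2).$$

On $\mathcal E$, apply (6). Off $\mathcal E$, (5) bounds the logarithm in (6) by $n\log(1+\sigma_x^2\|W_1\|_{op}^2/\sigma^2)$, and $\|Pr\|^2\le n\sigma_x^2$. Both contribute at most $Cne^{-cn}$. Since $I^{\mathcal G}(x;g(h))\le I^{\mathcal G}(x;(h,g(h)))$, the theorem follows for such $g$.

To remove the restriction, suppose that $g_j(h)\to g(h)$ in $L^2$ for almost all weights. Applying the optimal readout for $g$ to $g_j$ shows that $S_{(h,g_j(h))}\preceq S_{(h,g(h))}+o(1)$. By Fatou's lemma, both bounds pass from $g_j$ to $g$. A bounded Borel map is such a limit of its Gaussian mollifications, which are bounded and analytic, because $h$ has a density. A general blind map is such a limit of its truncations. □

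## B Proofs Relevant to Theorem 3.1

### B.1 Proof of Lemma A.1

On positive definite matrices, consider

$$\Theta(M)=\log\det M+R\,\mathsf E\log\big(1+v^\top M^{-1}v/R\big).$$

There is $s>0$ such that $|\langle t,v\rangle|\ge s$ with probability at least $3/4$ for every unit vector $t$. Otherwise, compactness of the sphere would give a unit $t$ with $\langle t,v\rangle=0$ with probability at least $1/4$.

Let $\lambda_-\le\lambda_+$ be the extreme eigenvalues of $M$. Taking for $t$ an eigenvector of $\lambda_-$ gives

$$\Theta(M)\ge\log\lambda_++(d-1)\log\lambda_-+\tfrac34R\log\big(1+s^2/(R\lambda_-)\big).$$

Since $\frac34R>d$, this tends to infinity if $\lambda_-\to0$ or $\lambda_+\to\infty$. So $\Theta$ has a minimiser.

Its first-order condition is $M=\mathsf E[w^2vv^\top]$, where $w^2=(1+v^\top M^{-1}v/R)^{-1}$. Thus $\mathsf E\hat v\hat v^\top=I$. The identity $|\hat v|^2=R(1-w^2)$ gives the other two claims. □

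### B.2 Proof of Lemma A.2

Two auxiliary facts are needed.

**Lemma B.1.** *Let $F$ have rank at least $2m$ for $\mathcal N(0,Q)$, with $Q$ invertible. Whenever $Q+\Delta\succeq0$,*

$$\Big|\int F\,d\mathcal N(0,Q+\Delta)\Big|\le C\|\Delta\|_F^m\,e^{C\|\Delta\|_F}.$$

*The constant depends only on $m$, the dimension, the growth bound of $F$, and bounds on $Q$ and $Q^{-1}$.*

*Proof.* On the set $\|\Delta\|_F\le\lambda_{\min}(Q)/2$, the integral is a smooth function of $\Delta$ with bounded derivatives. A derivative of order $j$ at $\Delta=0$ is the Gaussian integral of $F$ times a polynomial of degree at most $2j$, so it vanishes for $j<m$. Taylor's theorem gives the claim on this set. Outside it, the growth bound suffices. □

**Lemma B.2.** *Let $u^1,u^2$ be the inputs to layer $k$ for two independent copies of $\omega$ and the same weights. Let $Q_k$ be the $2\times2$ matrix with entries $\sigma_w^2\langle u^s,u^t\rangle/n+\sigma^21_{s=t}$. Then $\|Q_k-q_kI\|_F$ has $L^p$ norm at most $C_pn^{-1/2}$, taken over the weights and both copies.*

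*Proof.* For $k=1$ this is a moment bound for sums of independent variables. Given the earlier layers, the $n$ pairs $(h^1_{k,j},h^2_{k,j})$ are independent with law $\mathcal N(0,Q_k)$. By Hoeffding's inequality, $Q_{k+1}$ is within $C_pn^{-1/2}$ in $L^p$ of $V(Q_k)$, where

$$V(Q)=\sigma_w^2\,\mathbb E_{Y\sim\mathcal N(0,Q)}[\phi(Y)\phi(Y)^\top]+\sigma^2I .$$

On $\{Q\succeq\sigma^2I\}$, the derivative in $Q$ of the Gaussian density has bounded $L^1$ norm, so $V$ is Lipschitz there. Since $\phi$ is odd, $V(q_kI)=q_{k+1}I$. The claim follows by induction. □

*Proof of Lemma A.2.* Let $\bar\Phi(\omega)$ be the average of $\Phi(z,\eta)$ over $\xi_{k,i}$. For independent copies $\omega^1,\omega^2$, put

$$K(\omega^1,\omega^2)=\mathbb E_{a,\hat b}\big[\bar\Phi(\omega^1)\bar\Phi(\omega^2)\big],\qquad\varepsilon_\Phi=(\mathsf EK^2)^{1/2}.$$

The function $F$ involves none of $a,\hat b,\xi_{k,i}$. By the Cauchy–Schwarz inequality,

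$$\mathbb E_{a,\hat b}\big|\mathsf E[\Phi F]\big|^2=\mathsf E\big[K\,\langle F(\omega^1),F(\omega^2)\rangle\big]\le\varepsilon_\Phi\|\mathsf EFF^\top\|_F .\tag{13}$$

Take independent copies $(a^j,\hat b^j)$, $j=1,2$, and four independent standard normals $\zeta^{js}$. Then

$$\mathbb E\varepsilon_\Phi^2=\mathbb E\prod_{j,s\in\{1,2\}}\Phi\big(\langle a^j,u^s\rangle+\sigma\zeta^{js},\ \langle\hat b^j,\xi_{k+1}^s\rangle\big).$$

Given $u^1,u^2,\hat b^1,\hat b^2$, the eight arguments are centred and jointly Gaussian. Their covariance differs from that of $\gamma^{\otimes4}$ by a matrix $\Delta$, each nonzero entry of which is an entry of $Q_k-q_kI$ or equals $\langle\hat b^1,\hat b^2\rangle$.

By Lemma B.2 and the moments of a uniform unit vector, $\|\Delta\|_F$ has $L^p$ norm at most $C_pn^{-1/2}$. Also $\|\Delta\|_F\le C(1+(|x^1|^2+|x^2|^2)/n)$, so each fixed exponential moment is bounded for large $n$.

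The product of the four copies of $\Phi$ has rank at least $4m$ for $\gamma^{\otimes4}$. Lemma B.1 gives $\mathbb E\varepsilon_\Phi^2\le C_mn^{-m}$. □

### B.3 Proof of Lemma A.3

As a function of $y$, $U_yT$ has gradient $3T(y\otimes y-\Lambda_y,\cdot)$, Hessian $6T(y,\cdot,\cdot)$ and third derivative $6T$. The function, its gradient and its Hessian all have mean zero. Apply the Poincaré inequality three times, entry by entry. □

## C Proof of Theorem 3.2

Define a linear map from symmetric 3-tensors to $\mathbb R^n$ by

$$\mathcal T(T)=\mathsf E\big[r\,\langle T,h^{\otimes3}\rangle\big].$$

The main task is to prove that

$$\mathbb E_W\big[1_{\mathcal E}\|\mathcal T\|_F^2\big]\ge cn .\tag{14}$$

We use the notation of Section A.1 with $k=1$, adding the index $i$ of the neuron where needed.

### C.1 Correlation of the residual with the second-layer noise

Let $Y=\mathsf E[W_2^\top p_2\,h^\top]$, whose $i$-th row is $\beta_i\mathsf E[\eta_ih^\top]$. Note that $\mathsf E[p_\ell h^\top]=I$. Proposition 1 and (12), with $N=0$, show that

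$$\|\Sigma-\sigma_x^2J^\top\|_F\qquad\text{and}\qquad\|\Sigma-\sigma_x^2\kappa_1W_1^\top Y\|_F$$

have bounded second moments on $\mathcal E$.

Conditioning on one factor at a time shows that $\|J\|_F^2/n$ converges in probability to $(\kappa_1\cdots\kappa_{\ell-1})^2\sigma_w^{2\ell}$, which is positive by (7). So there is an event $\mathcal E'\subset\mathcal E$, of probability tending to one, on which both norms above are at most $n^{1/4}$ and $\|J\|_F^2\ge cn$.

On $\mathcal E'$ we have $\sigma^2I\preceq\Lambda\preceq CI$ and $\|A\|_{op}\le C$. Moreover

$$\operatorname{tr}(A\Sigma^\top)=\operatorname{tr}(\Sigma\Lambda^{-1}\Sigma^\top)\ge c\|\Sigma\|_F^2\ge cn .$$

Hence $\|A\Sigma^\top\|_F\ge c\sqrt n$, and so $\|AY^\top\|_F\ge c\sqrt n$. As $x$ is independent of $\xi_2$, column $i$ of $AY^\top$ equals $-\beta_i\mathsf E[r\eta_i]$. Therefore

$$\sum_{i=1}^n\big|\mathsf E[r\eta_i]\big|^2\ge cn\qquad\text{on }\mathcal E' .\tag{15}$$

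### C.2 A cubic polynomial for each neuron

We now construct a cubic polynomial of $h$ whose correlation with $(x,h)$ is close to that of a multiple of $\eta_i$.

Let $B=\kappa_1\cdots\kappa_{\ell-1}W_\ell\cdots W_3$, so that $J=BW_2W_1$. The matrix $J_i=J-Bb_ia_i^\top$ depends only on $W^0$. Put

$$m_i=J_ia_i,\qquad\rho_i=\frac{\sigma_w^2}n\mathsf E\langle x,J_i^\top h^0\rangle,\qquad\tau_i=\frac{\sigma_w^2}n\mathsf E|J_i^\top h^0|^2 .$$

On $\mathcal E$ we have $|h-h^0|\le C$ pointwise and $\|J-J_i\|_F\le C$. Thus, on $\mathcal E'$ and uniformly in $i$,

$$\rho_i=\sigma_w^2\sigma_x^2\|J\|_F^2/n+O(n^{-1/4})\ge c_0$$

for a constant $c_0>0$. With $\beta_*=\sigma_w/\sigma$, define

$$\lambda_i=\beta_*\theta\rho_i^3q_1^{-3/2},\qquad\psi_i=\langle m_i,h\rangle^3-3\tau_i\langle m_i,h\rangle-\lambda_i\eta_i .$$

By (7), $|\lambda_i|\ge c$ on $\mathcal E'$.

**Lemma C.1.** $\ \mathbb E_W\big[1_{\mathcal E'}|\mathsf E[r\psi_i]|^2\big]\le C/n$.

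*Proof.* Since $r=x-Ah$ and $\|A\|_{op}\le C$, it suffices to bound the vector $\mathsf E[\psi_i\cdot(x,h)]\in\mathbb R^{2n}$. Fix $W^0\in\mathcal E^0$ with $\rho_i\ge c_0$. Put $F=(x,h^0)$, $s=\langle a,J_i^\top h^0\rangle$ and $H(s)=s^3-3\tau_is$. By (8),

$$\mathsf E[\psi_i\cdot(x,h)]=\mathsf E[\Phi_\beta(z,s,\eta)F],$$

where

$$\Phi_\beta(z,s,\eta)=e^{\beta\phi(z)\eta-\beta^2\phi(z)^2/2}\big(H(s)-\lambda_i(\eta-\beta\phi(z))\big).$$

Replace $\beta$ by $\beta_*$, and $\eta$ by $\eta^*=\beta\eta/\beta_*=\langle b,\xi_2\rangle/\sigma_w$. On $\mathcal E$, this changes the scalar factor by at most $C|\beta-\beta_*|e^{C|\eta|}(1+|s|^3)$. Since $F$ has bounded covariance and $\mathbb E(\beta-\beta_*)^2\le C/n$, the replacement costs at most $C/n$ in mean square.

Let $\gamma'$ be the centred Gaussian law on $\mathbb R^3$ with covariance

$$\begin{pmatrix}q_1&\rho_i&0\\ \rho_i&\tau_i&0\\0&0&1\end{pmatrix}.$$

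We have $\tau_i\le C$ and, by Cauchy–Schwarz, $c_0^2\le\rho_i^2\le(q_1-\sigma^2)\tau_i$. So this matrix and its inverse are bounded.

The function $\Phi=\Phi_{\beta_*}$ is odd. After shifting $\eta$, its integrals against $z$, $s$ and $\eta$ become the integrals of $H(s)-\lambda_i\eta$ against $z$, $s$ and $\eta+\beta_*\phi(z)$. The first two vanish. The third equals $\beta_*\int H(s)\phi(z)\,d\gamma'-\lambda_i$. This is also zero, because the conditional mean of $H(s)$ given $z=\sqrt{q_1}Z$ is $\rho_i^3q_1^{-3/2}(Z^3-3Z)$. Thus $\Phi$ has rank at least 3 for $\gamma'$.

Now repeat (13) with the kernel

$$K(\omega^1,\omega^2)=\mathbb E\big[\Phi(z^1,s^1,\eta^{*1})\,\Phi(z^2,s^2,\eta^{*2})\big],$$

where the average is over $a$, $b$ and the two copies of $\xi_{1,i}$. Under this average the six arguments are centred and jointly Gaussian. Their covariance differs from that of $\gamma'\otimes\gamma'$ by a matrix $\Delta$.

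Each nonzero entry of $\Delta$ is a constant multiple of $(\langle y,y'\rangle-\mathsf E\langle y,y'\rangle)/n$, with $y,y'$ taken from the two copies of $x$, $J_i^\top h^0$ and $\xi_2$. These vectors are odd and $C$-Lipschitz in $(\omega^1,\omega^2)$. By the Poincaré inequality, $\|\Delta\|_F$ has $L^p$ norm at most $C_pn^{-1/2}$. It is also bounded by $C(1+(|\omega^1|^2+|\omega^2|^2)/n)$, which controls its exponential moments.

Lemma B.1, with rank 6, gives $(\mathsf EK^2)^{1/2}\le Cn^{-3/2}$. Since $\|\mathsf EFF^\top\|_F\le C\sqrt n$, we obtain

$$\mathbb E_{a,b}\big|\mathsf E[\Phi(z,s,\eta^*)F]\big|^2\le C/n .\qquad\square$$

### C.3 Aggregation of the contributions

The residual $r$ is orthogonal to $h$, so

$$\mathcal T(m_i^{\otimes3})=\lambda_i\mathsf E[r\eta_i]+\mathsf E[r\psi_i].$$

By (15) and Lemma C.1,

$$\mathbb E_W\Big[1_{\mathcal E'}\sum_i|\mathcal T(m_i^{\otimes3})|^2\Big]\ge cn-C .$$

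The matrix with columns $m_i$ is $JW_1^\top-BW_2\operatorname{diag}(|a_i|^2)$, which has bounded operator norm on $\mathcal E$. The operator norm is submultiplicative for entrywise products, so the Gram matrix $(\langle m_i,m_j\rangle^3)_{ij}$ of the tensors $m_i^{\otimes3}$ is bounded as well. Hence $\sum_i|\mathcal T(m_i^{\otimes3})|^2\le C\|\mathcal T\|_F^2$, which proves (14).

Let $T_1,\dots,T_D$, with $D=\binom{n+2}3\le n^3$, be the orthonormal basis of symmetric tensors corresponding to the cubic monomials. Let $\mathcal S$ be a set of $\min(N-n,D)$ indices with the largest values of $\mathbb E_W[1_{\mathcal E}|\mathcal T(T_j)|^2]$. This set is deterministic, and by (14),

$$\mathbb E_W\Big[1_{\mathcal E}\sum_{j\in\mathcal S}|\mathcal T(T_j)|^2\Big]\ge cn\,\frac{|\mathcal S|}D\ge c\,\frac{\min(N,n^3)}{n^2}.$$

Let $g$ consist of the coordinates and the monomials indexed by $\mathcal S$. The range of $P$ contains $U_hT_j$ for $j\in\mathcal S$, and $\mathsf E[r\,U_hT_j]=\mathcal T(T_j)$. By Lemma A.3, these functions have Gram matrix at most $CI$ on $\mathcal E$. Therefore

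$$\sum_{j\in\mathcal S}|\mathcal T(T_j)|^2\le C\|Pr\|^2\qquad\text{on }\mathcal E .$$

The left inequality in (6) now gives the stated gain. The two-sided estimate for $\Gamma_\ell(N)$ follows by combining it with Theorem 3.1. □
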